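# COMPACTNESS, SCHUR PROPERTIES AND BOUNDED CONVERGENCE OF CONVEX COMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laghir, Benabbou and Benkenza showed, under qualification and boundedness conditions, that convex compositions $g_n\circ h_n$ converge boundedly (in the Attouch-Wets sense) when the functions $g_n$ and the epigraphs of the cone-convex mappings $h_n$ do. Keeping their other hypotheses, we study in Banach spaces how far the convergence of $(h_n)_n$ can be weakened. For normal cones and everywhere defined limits, it is always necessary exactly when the cone has the positive Schur property. In a Banach lattice without a copy of $c_0$, we find the weakest convergence toward each everywhere defined limit: it is partly scalarized if the limit is compact, and uniform on bounded sets otherwise. For normal cones and extended-valued limits, we determine all spaces in which the original hypothesis is always necessary.

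**Résumé.** Nous étudions, dans les espaces de Banach ordonnés par un cône normal et sous les hypothèses de bornitude de Laghir, Benabbou et Benkenza, la réciproque de leur théorème de composition. Pour les limites partout définies, elle équivaut à la propriété de Schur positive. Dans un treillis de Banach ne contenant pas $c_0$, la convergence optimale vers une telle limite dépend de sa compacité. Nous caractérisons aussi les espaces où la réciproque vaut pour les limites à valeurs étendues.

## INTRODUCTION.

Let $X$ and $Y$ be Banach spaces, with $Y$ preordered by a closed convex cone $Y_+$. Consider $Y_+$-convex mappings $h,h_n:X\to Y\cup\{+\infty\}$ that are sequentially lower semicontinuous and eventually uniformly bounded on bounded parts of their domains. By [10, Theorem 2.6], bounded convergence of $\operatorname{Epi}h_n$ to $\operatorname{Epi}h$ has the following consequence: $g_n\circ h_n$ converges boundedly to $g\circ h$ whenever nondecreasing closed convex functions $g_n$ converge boundedly to a function $g$ satisfying a qualification condition. We ask whether a weaker convergence of $(h_n)_n$ has the same consequence.

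Our main result, Theorem 4.3, gives a necessary and sufficient condition when $h$ is everywhere defined and $Y$ is a Banach lattice without a copy of $c_0$. If $h$ is compact, one half of the epigraphical convergence need only hold after scalarization by each positive functional. In $L^p$, $1<p<\infty$, this allows $h_n$ to stay at distance one from $h$ at every point. If $h$ is not compact, no weakening is possible. The latter assertion fails in every Banach lattice containing $c_0$, for every infinite dimensional $X$.

For normal cones we also determine when the hypothesis of [10] is necessary for all limits at once. For everywhere defined limits the criterion is the positive Schur property (Theorem 3.4). For extended-valued limits it is more restrictive and involves $X$ (Theorem 5.2). For bounded sequences of linear operators, norm convergence is necessary whatever the normal cone (Proposition 3.5).

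## 1. PRELIMINARIES AND KNOWN RESULTS.

The spaces $X$ and $Y$ are nonzero real Banach spaces, $\mathbb B_X$ is the closed unit ball, and products carry the max norm. Sequences may be indexed by any infinite subset of $\mathbb N$, and finitely many terms are discarded when convenient.

For subsets $E,E_n$ of a Banach space, $E\subset b\text{-}\liminf E_n$ means that $d(z_n,E_n)\to0$ for every bounded sequence $z_n\in E$. Likewise, $b\text{-}\limsup E_n\subset E$ means that $d(z_n,E)\to0$ for every bounded sequence $z_n\in E_n$. To check either inclusion, it suffices to obtain the limit along a subsequence of each such sequence. If both hold, $(E_n)_n$ *b-converges* to $E$; see [4]. Functions b-converge when their epigraphs do.

Let $Y_+\ne Y$ be a closed convex cone, with dual cone $Y_+^*$. Put $\Omega:=Y_+^*\cap\mathbb B_{Y^*}$ and
$$q(y):=d(y,-Y_+)=\max_{\omega\in\Omega}\omega(y).$$
The cone is *normal* if $\max(q(y),q(-y))\ge c\|y\|$ for some $c>0$ and all $y$, or equivalently if $Y^*=Y_+^*-Y_+^*$. The cone $\{0\}$ is normal. So is the positive cone of a Banach lattice, where $q(y)=\|y^+\|$. The cone has the *positive Schur property* if every weakly null sequence in $Y_+$ is norm null; see [16] for the lattice case.

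We denote by $\mathcal L$ the set of nondecreasing convex Lipschitz functions on $Y$. Each $\varphi\in\mathcal L$ satisfies
$$\varphi(y)-\varphi(y')\le \operatorname{Lip}(\varphi)\,q(y-y').\tag{1.1}$$

A mapping $h:X\to Y\cup\{+\infty\}$ is *$Y_+$-convex* if $\operatorname{Epi}h:=\{(x,y):h(x)\le y\}$ is convex, and *proper* if $\operatorname{dom}h:=h^{-1}(Y)$ is nonempty. It is *sequentially lower semicontinuous* if, whenever $x_k\to x$ and $b\in Y$ satisfies $b\le h(x)$, there are $b_k\to b$ with $b_k\le h(x_k)$. Since $Y_+\neq Y$, this implies that $\operatorname{Epi}h$ is closed and that
$$x_k\to x,\ \ (h(x_k))_k\text{ bounded in }Y\ \Longrightarrow\ x\in\operatorname{dom}h,\ \ q(h(x)-h(x_k))\to0.\tag{1.2}$$
We shall often use the formula
$$D_h(x,y):=d((x,y),\operatorname{Epi}h)=\inf_{x'\in\operatorname{dom}h}\max\big(\|x-x'\|,\,q(h(x')-y)\big).\tag{1.3}$$
We put $g\circ h=+\infty$ outside $\operatorname{dom}h$. This differs from the convention of [10] only for constant $g$.

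**Definition 1.1.** A family $(h,h_n)$ is *admissible* if its members are proper, $Y_+$-convex and sequentially lower semicontinuous, and if for each $\rho>0$ some ball of $Y$ contains $h(\rho\mathbb B_X\cap\operatorname{dom}h)$ and, for large $n$, $h_n(\rho\mathbb B_X\cap\operatorname{dom}h_n)$. A single mapping $h$ is admissible if the constant family is. It is *compact* if it maps bounded subsets of $\operatorname{dom}h$ to relatively compact sets.

Admissibility consists of the assumptions on the inner mappings in [10, Theorem 2.6], apart from their convergence. For an admissible family we consider the following conditions.

- **(B⁺)** $\operatorname{Epi}h\subset b\text{-}\liminf\operatorname{Epi}h_n$.
- **(B⁻)** $b\text{-}\limsup\operatorname{Epi}h_n\subset\operatorname{Epi}h$.
- **(B)** Both (B⁺) and (B⁻) hold.
- **(C)** $g_n\circ h_n$ b-converges to $g\circ h$ whenever $g,g_n$ are proper, convex, lower semicontinuous and nondecreasing, $g_n$ b-converges to $g$, and $Y=\mathbb R_+[\operatorname{dom}g-h(\operatorname{dom}h)]$.
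- **(T)** $\varphi\circ h_n$ b-converges to $\varphi\circ h$ for each fixed $\varphi\in\mathcal L$.
- **(T⁻)** $b\text{-}\limsup\operatorname{Epi}(\varphi\circ h_n)\subset\operatorname{Epi}(\varphi\circ h)$ for each $\varphi\in\mathcal L$.
- **(W)** The inclusion in (T⁻) holds for each $\varphi\in Y_+^*$.

Thus [10, Theorem 2.6] is the implication (B) ⇒ (C), and (C) ⇒ (T) is immediate. The proof in [10] rests on a sum theorem in Banach spaces, of which we need only the case of indicator functions.

**Theorem 1.2.** [13] *Let $E,F,E_n,F_n$ be nonempty closed convex subsets of a Banach space $Z$, with $Z=\mathbb R_+(E-F)$. If $E_n$ and $F_n$ b-converge to $E$ and $F$, then $E_n\cap F_n$ b-converges to $E\cap F$.*

Other sufficient conditions for the convergence of operations appear in [3, 13] and, in finite dimensions, in [6, 15]. The pair (B⁺), (W) borrows from Mosco convergence the idea of combining a strong condition with a weak one; see [12] for a vector version of that convergence. For scalar convex functions, comparisons of convergences were related to Banach space structure in [5]. We know of no published characterization of the spaces in which (C) implies (B).

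We also use two classical results.

**Theorem 1.3.** [14], [8, Chapter XI] *Let $Y_+$ be normal and let $(y_n)_n$ be bounded, with no weakly Cauchy subsequence. After passing to a subsequence, there are $r<s$ such that, for every $P\subset\mathbb N$, some $\omega\in\Omega$ satisfies $\omega(y_n)\ge s$ for $n\in P$ and $\omega(y_n)\le r$ for $n\notin P$.*

This is Rosenthal's independence theorem for the functions $\omega\mapsto\omega(y_n)$ on $\Omega$, which by normality have no pointwise convergent subsequence. It gives every finite set of the inequalities, and weak* compactness gives them all.

**Theorem 1.4.** [11, §§2.4-2.5] *Let $Y$ be a Banach lattice. If $Y$ contains no isomorphic copy of $c_0$, then $Y$ is weakly sequentially complete and every bounded disjoint sequence in $Y^*$ is weak\* null. Otherwise there is a positive isomorphic embedding of $c_0$ into $Y$.*

## 2. A WEAKER CONVERGENCE OF THE INNER MAPPINGS.

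In this section normality is needed only for the final example.

**Lemma 2.1.** *Let $E,F$ be as in Theorem 1.2.*

*(a) If $E_n,F_n$ are nonempty closed convex sets, $E\subset b\text{-}\liminf E_n$ and $F_n$ b-converges to $F$, then $E\cap F\subset b\text{-}\liminf(E_n\cap F_n)$.*

*(b) If $z_n\in E$ is bounded and $d(z_n,F)\to0$, then $d(z_n,E\cap F)\to0$.*

*Proof.* (a) Let $\epsilon_n\downarrow0$ so slowly that $d(z,E_n)<\epsilon_n$ for all $z\in E\cap\epsilon_n^{-1}\mathbb B_Z$ and large $n$. The closed convex sets $\{z\in E_n:d(z,E)\le\epsilon_n\}$ b-converge to $E$, and Theorem 1.2 applies to them.

(b) Apply Theorem 1.2 with $E_n=E$ and $F_n=\{z:d(z,F)\le d(z_n,F)\}$. □

**Proposition 2.2.** *For an admissible family, (B⁺) and (T⁻) together imply (C).*

*Proof.* Let $g,g_n$ be as in (C). In $Z=X\times Y\times\mathbb R$, put
$$E=\operatorname{Epi}h\times\mathbb R,\qquad F=X\times\operatorname{Epi}g,$$
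and define $E_n,F_n$ similarly. By monotonicity, $F-E=X\times[\operatorname{dom}g-h(\operatorname{dom}h)]\times\mathbb R$. The middle factor is convex and generates $Y$ as a cone, so it is absorbing and $Z=\mathbb R_+(E-F)$. Also, $E_n\cap F_n$ and $E\cap F$ project onto $\operatorname{Epi}(g_n\circ h_n)$ and $\operatorname{Epi}(g\circ h)$.

A bounded sequence $(x_n,r_n)\in\operatorname{Epi}(g\circ h)$ lifts to the bounded sequence $(x_n,h(x_n),r_n)\in E\cap F$. By Lemma 2.1(a), its distance to $\operatorname{Epi}(g_n\circ h_n)$ tends to zero.

Conversely, let $(x_n,r_n)\in\operatorname{Epi}(g_n\circ h_n)$ be bounded. We may assume that $r_n\to r$. The function
$$\varphi(y):=d((y,r),\operatorname{Epi}g)$$
belongs to $\mathcal L$, and $\varphi(h_n(x_n))\to0$ because $g_n$ b-converges to $g$. By (T⁻), there are $x_n'\in\operatorname{dom}h$ with $x_n'-x_n\to0$ and $\varphi(h(x_n'))\to0$. Lemma 2.1(b), applied to $(x_n',h(x_n'),r)$, gives $d((x_n,r_n),\operatorname{Epi}(g\circ h))\to0$. □

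By (1.1) and (1.3), (B⁻) implies (T⁻), so this proposition contains (B) ⇒ (C). The next lemma allows us to restrict (T⁻) to linear functions.

**Lemma 2.3.** *Let $(h,h_n)$ be admissible and satisfy (W). Assume that $h$ is compact or $\dim X<\infty$. For every bounded sequence $x_n\in\operatorname{dom}h_n$ there is $y\in Y$ such that, along a subsequence,*
$$D_h(x_n,y)\to0,\qquad \omega(y)\le\liminf_n\omega(h_n(x_n))\quad\forall\omega\in Y_+^*.\tag{2.1}$$

*Proof.* Put $v_n=h_n(x_n)$. For each $\omega\in Y_+^*$, (W) provides $x_n^\omega\in\operatorname{dom}h$ with
$$x_n^\omega-x_n\to0,\qquad\omega(h(x_n^\omega))\le\omega(v_n)+o(1).$$
If $\dim X<\infty$, pass to a subsequence with $x_n\to x$. Then $y=h(x)$ works, by (1.2).

Suppose that $h$ is compact. Take $\rho>\sup\|x_n\|$ and a compact convex set $Q\supset h(\rho\mathbb B_X\cap\operatorname{dom}h)$. For an infinite set $N$ of indices, let $\Phi(N)$ consist of those $y\in Q$ for which
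$$\liminf_{n\in N}D_h(x_n,y)=0,\qquad\omega(y)\le\limsup_{n\in N}\omega(v_n)\quad\forall\omega\in\Omega.$$
This set is closed, and $\Phi(N')\subset\Phi(N)$ when $N'\setminus N$ is finite.

It is also nonempty. Indeed, let $\mathcal U$ be a free ultrafilter on $N$. The set $Q_0=\{y\in Q:\lim_{\mathcal U}D_h(x_n,y)=0\}$ is compact and convex. For each $\omega\in\Omega$ it contains $y^\omega=\lim_{\mathcal U}h(x_n^\omega)$, and $\omega(y^\omega)\le\lim_{\mathcal U}\omega(v_n)$. The minimax theorem [9], for a biaffine function continuous in the compact variable, gives
$$\min_{y\in Q_0}\sup_{\omega\in\Omega}\big[\omega(y)-\lim_{\mathcal U}\omega(v_n)\big]=\sup_{\omega\in\Omega}\min_{y\in Q_0}\big[\omega(y)-\lim_{\mathcal U}\omega(v_n)\big]\le0.$$
Any minimizer on the left belongs to $\Phi(N)$.

Let $(V_i)_{i\ge1}$ be a base of open sets of $Q$, and let $N_0$ be the original index set. Choose an infinite $N_i\subset N_{i-1}$ with $\Phi(N_i)\cap V_i=\emptyset$ if there is one, and put $N_i=N_{i-1}$ otherwise. Take an infinite $N\subset N_0$ with every $N\setminus N_i$ finite, and take $y\in\Phi(N)$.

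If $y\notin\Phi(N')$ for some infinite $N'\subset N$, then some $V_i$ containing $y$ misses $\Phi(N'\cap N_{i-1})$. By construction it misses $\Phi(N_i)\supset\Phi(N)$, which is absurd. Hence $y\in\Phi(N')$ for every infinite $N'\subset N$. This is (2.1) along $N$. □

**Theorem 2.4.** *Let $(h,h_n)$ be admissible, and assume that $h$ is compact or $\dim X<\infty$. Then (C), (T), and the conjunction of (B⁺) and (W) are equivalent.*

*Proof.* Assume (T). Then (W) holds. To prove (B⁺), let $(x_n,y_n)\in\operatorname{Epi}h$ be bounded. Along a subsequence there are $x_n'\in\operatorname{dom}h$ and $y\in Y$ with
$$x_n'-x_n\to0,\qquad h(x_n')\to y,\qquad q(y-h(x_n))\to0.$$
For compact $h$ take $x_n'=x_n$. In finite dimensions take $x_n'=\lim_k x_k$ and use (1.2). Applying (T) to $q(\cdot-y)$, we find $x_n''\in\operatorname{dom}h_n$ with $x_n''-x_n\to0$ and $q(h_n(x_n'')-y)\to0$. Subadditivity gives $q(h_n(x_n'')-y_n)\to0$, and (B⁺) follows from (1.3).

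Now assume (B⁺) and (W). Let $\varphi\in\mathcal L$, let $(x_n,r_n)\in\operatorname{Epi}(\varphi\circ h_n)$ be bounded, and choose a subsequence and $y$ as in (2.1). A subgradient of $\varphi$ at $y$ lies in $Y_+^*$, so
$$\varphi(y)\le\liminf\varphi(h_n(x_n))\le\liminf r_n.$$
By (1.1) and (1.3), there are $x_n'\in\operatorname{dom}h$ with $x_n'-x_n\to0$ and $\varphi(h(x_n'))\le\varphi(y)+o(1)$. This proves (T⁻), and Proposition 2.2 gives (C). □

**Example 2.5.** Let $Y_+$ be normal, let $h$ be admissible, and let $e_n\in Y_+$ be bounded with $\inf\|e_n\|>0$. The mappings $h_n=h-e_n$ satisfy (B⁺), because $\operatorname{Epi}h\subset\operatorname{Epi}h_n$.

They do not satisfy (B⁻). Otherwise, for $x\in\operatorname{dom}h$, there would be $x_n\to x$ with $q(h(x_n)-h(x)+e_n)\to0$. By (1.2) we would get $q(e_n)\to0$, contrary to normality.

If $(e_n)_n$ is weakly null, (W) holds. If moreover $h$ is compact, we obtain (C) without (B). In $L^p[0,1]$, $1<p<\infty$, one can take $e_n=n^{1/p}\mathbf 1_{[0,1/n]}$.

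## 3. EVERYWHERE DEFINED LIMITS AND THE POSITIVE SCHUR PROPERTY.

From now on $Y_+$ is normal. For bounded sequences in $Y$, we write $(u_n)\sim(v_n)$ if
$$\varphi(u_n)-\varphi(v_n)\to0\qquad\forall\varphi\in\mathcal L.$$
Then $u_n-v_n$ is weakly null. We call the pair *exceptional* if, in addition, $\liminf\|u_n-v_n\|>0$.

**Lemma 3.1.** *Let $(h,h_n)$ be admissible and satisfy (T), with $\operatorname{dom}h=X$. Then each ball lies in $\operatorname{dom}h_n$ for large $n$, and $(h_n(x_n))\sim(h(x_n))$ for every bounded sequence $(x_n)_n$.*

*Proof.* Fix $\rho>0$. Condition (T) with $\varphi=0$ gives $(\rho+2)\mathbb B_X\subset\operatorname{dom}h_n+\mathbb B_X$ for large $n$. By separation, the closure of $\operatorname{dom}h_n$ contains $(\rho+1)\mathbb B_X$. Admissibility and (1.2) then give $\rho\mathbb B_X\subset\operatorname{dom}h_n$ for large $n$.

For $\varphi\in\mathcal L$, the convex functions $\varphi\circ h_n$ and $\varphi\circ h$ are therefore eventually uniformly bounded, and hence equi-Lipschitz, on each ball. For such functions b-convergence implies uniform convergence on balls. □

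To analyze exceptional pairs we use iterated limits, in the spirit of Grothendieck's double limit criterion.

**Lemma 3.2.** *Let $(u_n)\sim(v_n)$ and let $(\omega_n)_n$ be bounded in $Y^*$. Along a common subsequence there are numbers $a,b,\alpha,\beta$ such that, as $\min(m,k)\to\infty$,*
$$(\omega_m(u_k),\omega_m(v_k))\longrightarrow\begin{cases}(a,b)&\text{for }m=k,\\(\alpha,\alpha)&\text{for }m<k,\\(\beta,\beta)&\text{for }m>k.\end{cases}$$
*We call $(a,b,\alpha,\beta)$ the profile of $(\omega_n)_n$. Every profile of a sequence in $Y_+^*$ satisfies*
$$\max(a,\alpha,\beta)=\max(b,\alpha,\beta).\tag{3.1}$$

*Proof.* Ramsey's theorem and diagonal extraction give three limits $(a,b)$, $(\alpha,\alpha')$ and $(\beta,\beta')$. Fixing a large $m$ and letting $k\to\infty$ gives $\alpha=\alpha'$, since $u_k-v_k$ is weakly null. If $\omega$ is a weak* cluster point of $(\omega_m)_m$, then $\omega(u_k)\to\beta$ and $\omega(v_k)\to\beta'$. Thus $\beta=\beta'$.

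For positive $\omega_m$, the function $\varphi_N=\sup_{m\ge N}\omega_m$ belongs to $\mathcal L$. Given $\epsilon>0$, for large $N$ and all $k>N$ the numbers $\varphi_N(u_k)$ and $\varphi_N(v_k)$ are within $\epsilon$ of the respective sides of (3.1). Their difference tends to zero as $k\to\infty$. □

**Lemma 3.3.** *Let $(u_n)_n,(v_n)_n$ be an exceptional pair. Then:*

*(a) $(u_n)_n$ has a weakly Cauchy subsequence;*

*(b) if $u_n\to y$ weakly, then $q(u_n-y)\to0$ and $q(v_n-y)\to0$;*

*(c) $Y_+$ fails the positive Schur property.*

*Proof.* By normality, every subsequence has a further subsequence along which some $\omega_n\in\Omega$ have a profile $(a,b,\alpha,\beta)$ with $a\ne b$.

We claim that every profile $(a',b',\alpha',\beta')$ of positive functionals $\omega_n'$, along any subsequence, satisfies
$$a'\le\max(\alpha',\beta').\tag{3.2}$$
Otherwise choose $\omega_n$ as above along a further subsequence. For all small $t>0$, the first entry of the profile of $\omega_n'+t\omega_n$ exceeds the last two. By (3.1), $a'+ta=b'+tb$ for all these $t$, which contradicts $a\ne b$.

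(a) If this fails, Theorem 1.3 gives a subsequence and $\omega_n'\in\Omega$ with $\omega_n'(u_n)\ge s>r\ge\omega_n'(u_k)$ for $k\ne n$. This contradicts (3.2).

(b) Choose $\omega_n'\in\Omega$ with $\omega_n'(u_n-y)=q(u_n-y)$. Consider any subsequence along which they have a profile and $\omega_n'(y)\to\ell$. Weak convergence gives $\alpha'=\ell$. For a weak* cluster point $\omega'$ it also gives $\beta'=\lim\omega'(u_k)=\omega'(y)=\ell$. Thus $\lim q(u_n-y)=a'-\ell\le0$. The same argument applies to $(v_n)_n$.

(c) We may assume that both sequences are weakly Cauchy and that $(\omega_n)_n$ has a profile with $a\ne b$. Replace $u_n,v_n$ by $u_{2n},v_{2n}$. For this new pair, $\psi_n=\omega_{2n}-\omega_{2n+1}$ has profile $(a-\beta,b-\beta,0,0)$. Interchanging the two sequences and changing the sign of $\psi_n$ if necessary, we obtain a profile $(a_0,b_0,0,0)$ with $a_0>\max(b_0,0)$.

For each $N$, the distance to $\operatorname{conv}\{v_k:k\ge N\}-Y_+$ belongs to $\mathcal L$ and vanishes at $v_n$ for $n\ge N$. Hence there are $n_N\ge N$, $w_N\in\operatorname{conv}\{v_k:k\ge N\}$ and $e_N\in Y_+$ with
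$$\|w_N-u_{n_N}-e_N\|<1/N.$$
Every functional has the same limit along $(u_n)_n$ and $(v_n)_n$, so $(e_N)_N$ is weakly null. It is not norm null, because
$$\liminf_N\psi_{n_N}(u_{n_N}-w_N)\ge a_0-\max(b_0,0)>0.\qquad\square$$

For $Y_+=\{0\}$, part (c) says that no Banach space contains an exceptional pair. This may be compared with [7]: differences of convex functions approximate all Lipschitz functions uniformly on bounded sets only in superreflexive spaces.

**Theorem 3.4.** *For any $X$ and any normal cone $Y_+$, the following are equivalent:*

*(i) $Y_+$ has the positive Schur property;*

*(ii) for every admissible family with $\operatorname{dom}h=X$, (T) implies that $h_n\to h$ uniformly on bounded sets;*

*(iii) for every admissible family with $\operatorname{dom}h=X$, (C) implies (B).*

*Proof.* If (T) holds and uniform convergence fails, Lemma 3.1 produces an exceptional pair. Thus (i) implies (ii), by Lemma 3.3(c). Since (C) implies (T), and uniform convergence on bounded sets implies (B), (ii) implies (iii). If (i) fails, Example 2.5 with $h=0$ contradicts (iii). □

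No Schur property is needed in the linear case.

**Proposition 3.5.** *Let $Y_+$ be normal and let $A,A_n:X\to Y$ be continuous linear operators with $\sup\|A_n\|<\infty$. If (T) holds, then $\|A_n-A\|\to0$.*

*Proof.* Lemma 3.1, with the function $q(\cdot-Ax)$, gives $q(A_nx-Ax)\to0$ for every $x$. Replacing $x$ by $-x$ yields $A_nx\to Ax$.

Suppose that norm convergence fails. Along a subsequence there are $x_n\in\mathbb B_X$ and $\omega_n\in\Omega$ whose profile for the pair $(A_nx_n)\sim(Ax_n)$ has $a\ne b$. Extracting again, we may assume that $(A_n-A)x_{n-1}\to0$.

Put $z_n=\pm(x_{2n}-x_{2n-1})$, with a fixed sign. For the pair $(A_{2n}z_n)\sim(Az_n)$, the profile of $(\omega_{2n})_n$ is $(\pm(a-\beta),\pm(b-\beta),0,0)$. By (3.1), the numbers $a-\beta$ and $b-\beta$ have the same positive and negative parts. Hence $a=b$, a contradiction. □

## 4. THE WEAKEST CONVERGENCE IN BANACH LATTICES WITHOUT $c_0$.

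In the next two lemmas, $Y$ is a Banach lattice containing no copy of $c_0$, with its positive cone. The first uses the standard disjointification of [2, Lemma 4.35].

**Lemma 4.1.** *If $|d_n|\to0$ weakly and $\inf\|d_n\|>0$, then along a subsequence there is a weak\* null sequence $\omega_n\in\Omega$ with $\inf|\omega_n(d_n)|>0$.*

*Proof.* Choose $\xi_n\in\Omega$ with $\inf|\xi_n(d_n)|>0$. Pass to a subsequence such that $4^n\sum_{i<n}\xi_i(|d_n|)\to0$. Put
$$\xi=\sum_{i\ge1}2^{-i}\xi_i,\qquad\eta_n=4^n\sum_{i<n}\xi_i+2^{-n}\xi,\qquad\omega_n=(\xi_n-\eta_n)^+.$$
For $m<n$ we have $\omega_n\le(\xi_n-4^n\xi_m)^+$ and $\omega_m\le(\xi_m-4^{-n}\xi_n)^+$. Thus the $\omega_n$ are disjoint, and they are weak* null by Theorem 1.4. Finally, $|(\xi_n-\omega_n)(d_n)|\le\eta_n(|d_n|)\to0$. □

**Lemma 4.2.** *Let $(u_n)_n,(v_n)_n$ be an exceptional pair.*

*(a) There is $y\in Y$ such that $|u_n-y|$ and $|v_n-y|$ are weakly null along a subsequence.*

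*(b) For every weak\* null sequence $\omega_n\in\Omega$, we have $\limsup\omega_n(u_n)\le0$ and $\limsup\omega_n(v_n)\le0$.*

*Proof.* By Lemma 3.3 and weak sequential completeness, every subsequence has a further one along which $u_n,v_n$ converge weakly to some $y$, and $(u_n-y)^+$, $(v_n-y)^+$ are norm null. Part (a) follows from $|z|=2z^+-z$. Part (b) follows from $\omega_n(u_n)\le\omega_n(y)+\|(u_n-y)^+\|$ and its analogue for $v_n$. □

We can now prove the main theorem.

**Theorem 4.3.** *Let $Y$ be a Banach lattice containing no copy of $c_0$, and let $(h,h_n)$ be admissible with $\operatorname{dom}h=X$.*

*(i) If $h$ is compact, (C) holds if and only if (B⁺) and (W) hold.*

*(ii) If $h$ is not compact, each of (B), (C) and (T) is equivalent to uniform convergence of $h_n$ to $h$ on bounded sets.*

*Proof.* Part (i) is contained in Theorem 2.4. For (ii), assume that (T) holds and that uniform convergence fails on some ball. We must show that $h$ is compact. The idea is to use convexity to spread the discrepancy between $h_n$ and $h$ from one bounded sequence to all of them.

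After extraction and relabelling, there is a bounded sequence $(x_n)_n$ for which the pair $(h_n(x_n)),(h(x_n))$ is exceptional. By Lemmas 4.2(a) and 4.1, a further extraction gives a weak* null sequence $\omega_n\in\Omega$ and $\delta>0$ such that $|\Delta_n(x_n)|\ge\delta$, where
$$F_n=\omega_n\circ h,\qquad G_n=\omega_n\circ h_n,\qquad\Delta_n=G_n-F_n.$$
The convex functions $F_n,G_n$ are eventually uniformly bounded and equi-Lipschitz on each ball.

*Step 1. If $(z_n)_n$ is bounded and $\limsup F_n(tz_n)\le0$ for every $t\in\mathbb R$, then*
$$\liminf|\Delta_n(x_n+z_n)|\ge\delta.\tag{4.1}$$

First, $\limsup G_n(tz_n)\le0$ for every $t$. Otherwise $G_n(tz_n)$ would have a positive lower bound along a subsequence. The pair $(h_n(tz_n)),(h(tz_n))$ would be exceptional along it, contrary to Lemma 4.2(b).

Let $(f_n)_n$ be either $(F_n)_n$ or $(G_n)_n$. For $0<s<1$,
$$f_n((1-s)x_n+z_n)\le(1-s)f_n(x_n)+sf_n(z_n/s).$$
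Therefore $\limsup[f_n(x_n+z_n)-f_n(x_n)]\le Ms$, with $M$ independent of $s$. Let $s\downarrow0$, and then repeat the argument with $(x_n+z_n,-z_n)$ in place of $(x_n,z_n)$. We obtain $f_n(x_n+z_n)-f_n(x_n)\to0$, which proves (4.1).

*Step 2. Every bounded sequence $(z_n)_n$ satisfies $\limsup F_n(z_n)\le0$.*

Suppose not, and put $R=\sup_n\|h(-x_n)\|$. We have $F_m(0)\to0$, and $F_m(tz)\ge tF_m(z)-(t-1)F_m(0)$ for $t\ge1$. After multiplying the sequence by a constant, we may thus assume that $F_m(z_m)\ge R+1$ for all $m$ in an infinite set.

Step 1 applies to every constant sequence, because $(\omega_n)_n$ is weak* null. So we can choose increasing indices $n(m)$ such that
$$|\Delta_{n(m)}(x_m')|\ge\delta/2,\qquad\text{where }x_m':=x_{n(m)}+2z_m.$$
By Lemma 3.1, the pair $(h_{n(m)}(x_m')),(h(x_m'))$ is exceptional. But convexity gives
$$\omega_m(h(x_m'))\ge2F_m(z_m)-F_m(-x_{n(m)})\ge2,$$
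which contradicts Lemma 4.2(b).

*Step 3. The mapping $h$ is compact.*

Let $(z_n)_n$ be any bounded sequence. By Steps 1 and 2, applied to $\pm z_n-x_n$, the pair $(h_n(\pm z_n)),(h(\pm z_n))$ is exceptional for each choice of sign. By Lemma 4.2(a), we may pass to a subsequence with $|h(z_n)-y|\to0$ weakly.

If $h(z_n)$ does not converge to $y$ in norm, Lemma 4.1 gives a further subsequence and a weak* null sequence $\omega_n'\in\Omega$ with $\liminf|\omega_n'(h(z_n))|>0$. However, Lemma 4.2(b) gives $\limsup\omega_n'(h(\pm z_n))\le0$, while
$$\omega_n'(h(z_n))+\omega_n'(h(-z_n))\ge2\omega_n'(h(0))\to0.$$
These inequalities force $\omega_n'(h(z_n))\to0$, a contradiction. Hence $(h(z_n))_n$ has a norm convergent subsequence. □

**Corollary 4.4.** *Let $Y$ be a Banach lattice containing no copy of $c_0$, and let $h:X\to Y$ be admissible. There is an admissible family $(h,h_n)$ satisfying (C) but not (B) if and only if $h$ is compact and $Y_+$ fails the positive Schur property.*

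*Proof.* Combine Theorems 3.4 and 4.3 with Example 2.5. □

The assumption on $c_0$ is exactly what Theorem 4.3(ii) requires.

**Proposition 4.5.** *Let $\dim X=\infty$ and let $Y$ be a Banach lattice containing $c_0$. There is an admissible family of everywhere defined mappings, with $h$ not compact, that satisfies (C) but not (B).*

*Proof.* Let $J:c_0\to Y$ be a positive isomorphic embedding, and let $(e_n)_n$ be the unit vectors of $c_0$. The Josefson-Nissenzweig theorem [8, Chapter XII] provides a weak* null sequence $(f_j)_j$ of norm one in $X^*$. Put
$$H(x)=\Big(\sup_{j\ge k}|f_j(x)|\Big)_k\in c_0,\qquad h=J\circ H,\qquad h_n=h-Je_n.$$
The mapping $H$ is convex and Lipschitz. It is not compact, since each of its coordinates has supremum one on $\mathbb B_X$. By Example 2.5, (B⁺) holds and (B⁻) fails. By Proposition 2.2, it remains to check (T⁻).

Let $\varphi\in\mathcal L$, put $\psi=\varphi\circ J$, and let $v_n=H(x_n)$ with $(x_n)_n$ bounded. We may assume that $v_n$ converges coordinatewise to $v\in\ell^\infty$. All these vectors have nonnegative nonincreasing coordinates. For $k\ge N$ we have $v_n(k)-v(k)\le v_n(N)-\inf_jv(j)$, and it follows that $\|(v_n-v)^+\|_\infty\to0$.

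Let $P_N$ retain the first $N$ coordinates, and put $L=\sup_N\psi(P_Nv)<\infty$. Then
$$\psi(v_n\wedge v)=\lim_N\psi(P_N(v_n\wedge v))\le L,$$
so $\limsup\psi(v_n)\le L$. On the other hand, $v_n-e_n\ge P_Nv_n-e_n$, and the right side tends weakly to $P_Nv$. Monotonicity and weak lower semicontinuity give $\liminf\psi(v_n-e_n)\ge L$. Thus $\varphi(h(x_n))\le\varphi(h_n(x_n))+o(1)$, which proves (T⁻). □

## 5. EXTENDED-VALUED LIMITS.

When $\operatorname{dom}h$ is arbitrary, the positive Schur property must be replaced by the following one.

**(S)** Every bounded sequence with $\liminf\omega(y_n)\ge0$ for all $\omega\in Y_+^*$ satisfies $d(y_n,Y_+)\to0$.

For a normal cone, (S) applied to $\pm y_n$ shows that $Y$ has the Schur property: all weakly null sequences are norm null. In particular, (S) fails in $L^1[0,1]$. It holds in finite dimensions, by compactness.

It also holds for the usual cone of $\ell^1$. Indeed, a gliding hump argument gives, along a subsequence, $y_n=y+d_n+o(1)$, where $y\ge0$ and the $d_n$ have disjoint finite supports. Suppose that $\|d_n^-\|\ge\epsilon>0$. For large $N$, the indicator $\omega$ of $\bigcup_{n\ge N}\operatorname{supp}d_n^-$ then satisfies $\limsup\omega(y_n)\le\omega(y)-\epsilon<0$, a contradiction.

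**Lemma 5.1.** *Let $X,Y$ be infinite dimensional, let $Y_+$ be normal, and let $Y$ have the Schur property. Assume that either*

*(1) $Y_+\cap\mathbb B_Y$ is not compact, or*

*(2) $X$ is not reflexive.*

*Then some admissible family satisfies (C) but not (B).*

*Proof.* Choose $y_j\in\mathbb B_Y$ with no convergent subsequence, taking $y_j\in Y_+$ in case (1). By the Schur property there is no weakly Cauchy subsequence. After extraction, Theorem 1.3 gives $\epsilon>0$ such that, for every $k$,
$$q(c-y_{k+1})\ge\epsilon\qquad\forall c\in K_k:=\operatorname{conv}\{y_1,\dots,y_k\}.\tag{5.1}$$

Choose a seminormalized basic sequence in $X$ and label it $a_{kj}$, where $k\ge2$ and $0\le j\le k+1$. Its coefficient functionals $a_{kj}^*$ are uniformly bounded.

In case (2) we also require that $f(a_{kj})=1$ for a fixed $f\in X^*$ of norm one. This is possible because $\{x\in2\mathbb B_X:f(x)=1\}$ is not relatively weakly compact. By the Kadec-Pełczyński theorem [1, Theorem 1.5.6], a bounded set that is bounded away from zero and not relatively weakly compact contains a basic sequence.

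Let $I=\{(k,j):k\ge2,\ 1\le j\le k+1\}$. For $(k,j)\in I$ and $\lambda\in\ell^1(I)$, put
$$b_{kj}=\Big(1-\frac1k\Big)a_{k0}+\frac1ka_{kj},\qquad P\lambda=\sum_I\lambda_{kj}b_{kj},\qquad R\lambda=\sum_I\lambda_{kj}y_j.$$
With $m_k(\lambda)=\sum_j\lambda_{kj}$, we have
$$a_{kj}^*(P\lambda)=\lambda_{kj}/k\quad(j\ge1),\qquad a_{k0}^*(P\lambda)=(1-1/k)\,m_k(\lambda).\tag{5.2}$$
In particular, $P$ is injective.

Let $\Sigma$ be the set of $\lambda\ge0$ with $\|\lambda\|_1\le1$ and $\lambda_{k,k+1}=0$ for all $k$. Define $\Sigma_n$ in the same way, but require $\lambda_{k,k+1}=0$ only for $k\ne n$. Let $h$ and $h_n$ equal $R\circ P^{-1}$ on $P\Sigma$ and $P\Sigma_n$ respectively, and $+\infty$ elsewhere. These mappings are affine and bounded by one on their domains. Since $h_n$ extends $h$, (B⁺) holds.

*The family is admissible.* Suppose that $P\lambda^i\to x$, with all $\lambda^i$ in $\Sigma$ or all in one $\Sigma_n$. By (5.2), $\lambda^i$ converges coordinatewise to some $\lambda$ in the same set. The vectors $x$ and $P\lambda$ have the same basis coefficients, so they are equal. Thus the domains are closed.

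In case (1), $R\lambda^i\ge R(\lambda^i\wedge\lambda)\to R\lambda$. In case (2), $\|\lambda^i\|_1=f(P\lambda^i)\to\|\lambda\|_1$, so $\lambda^i\to\lambda$ in $\ell^1(I)$ and $R\lambda^i\to R\lambda$. Sequential lower semicontinuity follows in both cases.

*Condition (B⁻) fails.* Otherwise there are $\mu^n\in\Sigma$ with
$$P\mu^n-b_{n,n+1}\to0,\qquad q(R\mu^n-y_{n+1})\to0.$$
Applying $a_{n0}^*$ gives $m_n(\mu^n)\to1$. Hence $d(R\mu^n,K_n)\to0$, contrary to (5.1).

*Condition (T⁻) holds.* Let $\varphi\in\mathcal L$ and $\lambda^n\in\Sigma_n$. We may assume that $\lambda^n\to\lambda$ coordinatewise and $\|\lambda^n\|_1\to\|\lambda\|_1+\sigma$, with $\sigma\ge0$. Choose $N_n<n$ tending to infinity so slowly that the part of $\lambda^n$ with $k\le N_n$ tends to $\lambda$ in $\ell^1(I)$. The remaining mass tends to $\sigma$. If $K$ is the closure of $\bigcup_kK_k$, it follows that
$$\liminf\varphi(R\lambda^n)\ge\gamma:=\inf_{c\in K}\varphi(R\lambda+\sigma c).$$
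Choose convex combinations $c_n=\sum_{j\le N_n}t_{nj}y_j$ with $\varphi(R\lambda+\sigma c_n)\to\gamma$, and put $t_{nj}=0$ for $j>N_n$. Define
$$\mu_{kj}^n=\begin{cases}\lambda_{kj}^n&\text{if }k\le N_n,\\m_k(\lambda^n)\,t_{nj}&\text{if }k>N_n.\end{cases}$$
Then $\mu^n\in\Sigma$ and $m_k(\mu^n)=m_k(\lambda^n)$ for all $k$. Consequently,
$$\|P\mu^n-P\lambda^n\|\le\frac{2\sup\|a_{kj}\|}{N_n}\to0,\qquad R\mu^n=R\lambda+\sigma c_n+o(1).$$
Thus $\varphi(h(P\mu^n))\le\varphi(h_n(P\lambda^n))+o(1)$. This proves (T⁻), and Proposition 2.2 gives (C). □

**Theorem 5.2.** *Let $Y_+$ be normal. Then (C) implies (B) for every admissible family if and only if (S) holds together with at least one of the following conditions:*

*(i) $\dim X<\infty$;*

*(ii) $\dim Y<\infty$;*

*(iii) $X$ is reflexive and $Y_+\cap\mathbb B_Y$ is compact.*

*In that case (T) already implies (B).*

*Proof.* Assume (S) and one of (i)-(iii), and let an admissible family satisfy (T). In case (ii), $h$ is compact. The same is true in case (iii). Indeed, by (1.2), $\operatorname{dom}h$ is closed and convex, and $\omega\circ h$ is weakly lower semicontinuous for every $\omega\in Y_+^*$. A bounded sequence in $\operatorname{dom}h$ has a subsequence converging weakly to some $x\in\operatorname{dom}h$. Along it, (S) gives $d(h(x_n)-h(x),Y_+)\to0$, and compactness of $Y_+\cap\mathbb B_Y$ gives a convergent subsequence of $(h(x_n))_n$.

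In all three cases, Theorem 2.4 now gives (B⁺) and (W). Let $(x_n,y_n)\in\operatorname{Epi}h_n$ be bounded, and choose a subsequence and $y$ as in Lemma 2.3. By (S), $q(y-h_n(x_n))\to0$. Hence
$$D_h(x_n,y_n)\le D_h(x_n,y)+q(y-h_n(x_n))\to0,$$
which proves (B⁻).

Conversely, suppose that a bounded sequence $(y_n)_n$ violates (S). Fix $x_0\ne0$ in $X$ and put
$$h(0)=0,\qquad h_n(tx_0/n)=ty_n\quad(0\le t\le1),$$
with value $+\infty$ elsewhere. This family is admissible, $h$ is compact, and (B⁺) holds. Condition (W) holds because $\inf(\omega\circ h_n)=\min(0,\omega(y_n))\to0$ for each $\omega\in Y_+^*$. Theorem 2.4 gives (C). But $D_h(x_0/n,y_n)\ge d(y_n,Y_+)$ does not tend to zero, so (B) fails.

Finally, if (S) holds and (i)-(iii) all fail, Lemma 5.1 applies. □

**Remark 5.3.** For the usual positive cones, the table shows whether (C) implies (B) throughout each class of admissible limits.

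| $Y$ | $\operatorname{dom}h=X$, $h$ not compact, $\dim X=\infty$ | $\operatorname{dom}h=X$ | any domain, $\dim X<\infty$ | any domain, $\dim X=\infty$ |
|---|---|---|---|---|
| $\mathbb R^m$ | no such $h$ | yes | yes | yes |
| $\ell^1$ | yes | yes | yes | no |
| $L^1[0,1]$ | yes | yes | no | no |
| $\ell^p$, $L^p[0,1]$, $1<p<\infty$ | yes | no | no | no |
| $c_0$, $C[0,1]$, $L^\infty[0,1]$ | no | no | no | no |

Outside the cases covered by Theorems 2.4, 3.4, 4.3 and 5.2 and Proposition 3.5, we do not characterize (C). There, (B⁺) with (T⁻) remains sufficient and (T) remains necessary.
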